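# Trajectory Seriation at the Information Limit: Sharp Regret for Kendall's τ and Spearman's ρ

Claude

*Autonomous unpublished manuscript*

## Abstract

When points are sampled from a curve with noise of fixed size, even an oracle that knows the curve cannot recover their order. We ask how close to this oracle a method can come when the curve must be learned from the same $n$ points. For $\beta$-Hölder curves in Gaussian noise, with $\beta>1$, put $\delta_n=(\log\log n/\log n)^\beta$. We prove that over every sufficiently large Hölder class, the minimax regret in Kendall's $\tau$ has order $\delta_n^2$. On the subclass of curves that increase in some unknown direction, the Kendall regret still has order $\delta_n^2$, while the regret in Spearman's $\rho$ has order $\delta_n^4$. On that subclass, the Kendall regret also falls to $\delta_n^4$ when pairwise decisions need not be transitive. One moment-fitting procedure attains all three rates. The lower bounds hold even when the image of the curve is known, and they exclude polynomial convergence to the information limit in every neighborhood of a straight segment.

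## 1 Problem Formulation

Fix $d\ge2$ and $\beta>1$. We observe

$$X_i=\gamma(\theta_i)+Z_i,\qquad i=1,\dots,n, \tag{1}$$

where $\gamma:[0,1]\to\mathbb R^d$ is unknown, $\theta_i\sim\mathrm{Unif}[0,1]$, $Z_i\sim N(0,I_d)$, and all these variables are independent. The noise level is known and serves as the unit of length. Any continuous law of $\theta_i$ can be made uniform by reparameterization, so the speed of $\gamma$ encodes the unknown sampling density.

For $M>1$, let $\Gamma(M)$ be the class of curves with

$$\|\gamma\|_{C^\beta}\le M,\qquad \|\gamma(s)-\gamma(t)\|\ge |s-t|/M\quad\text{for all }s,t .$$

The norm is the maximum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constant, of exponent $\beta+1-\lceil\beta\rceil$, of the last one.

A procedure is a possibly randomized function of the data. It returns an antisymmetric matrix $R$ with off-diagonal entries $\pm1$, where $R_{ij}=1$ places $i$ before $j$. We call $R$ an *ordering* if it is transitive. With $\mathrm{rk}_i$ the rank of $\theta_i$, set

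$$\tau(R)=\frac{1}{n(n-1)}\sum_{i\ne j}R_{ij}\operatorname{sgn}(\theta_j-\theta_i),\qquad
\rho(R)=\frac{3}{n(n^2-1)}\sum_{i\ne j}R_{ij}(\mathrm{rk}_j-\mathrm{rk}_i).$$

For orderings, these are the usual rank correlations. We study three problems, each with a kernel $K$ used in the analysis.

| Problem | Admissible $R$ | Criterion $\operatorname{cor}(R)$ | $K(t,t')$ |
|---|---|---|---|
| Kendall (Ken) | orderings | $\tau$ | $\operatorname{sgn}(t'-t)$ |
| Spearman (Sp) | orderings | $\rho$ | $3(t'-t)$ |
| Pairwise (Pair) | all | $\tau$ | $\operatorname{sgn}(t'-t)$ |

Reversing $\gamma$ does not change the law of the data, so we score a procedure by $|\operatorname{cor}|$. The *information limit* of $\gamma$ and the *minimax regret* over a class $\mathcal G$ are

$$\mathrm{Opt}_n(\gamma)=\sup_{R^*}\mathbb E_\gamma|\operatorname{cor}(R^*)|,\qquad
\mathfrak R_n(\mathcal G)=\inf_{\widehat R}\sup_{\gamma\in\mathcal G}\Big\{\mathrm{Opt}_n(\gamma)-\mathbb E_\gamma|\operatorname{cor}(\widehat R)|\Big\}.$$

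Both $R^*$ and $\widehat R$ range over admissible procedures, but $R^*$ may be tailored to $\gamma$. Our goal is to find the order of $\mathfrak R_n$.

## 2 Overview of Related Work and Our Method

The question comes from *Trajectory Seriation via Spectral Tangent Alignment and Global Embedding*, which we cite as [STAGE]. Under bounded noise, that paper bounds the Kendall error of a tangent-based algorithm by a polynomially decaying term plus a floor depending on noise and curvature. Its Section 4.1 observes that every method has a positive floor. **This leaves open whether, and how quickly, one can reach the lowest possible floor without knowing the curve.** We answer this for Gaussian noise.

### 2.1 Seriation of Points near a Curve

Minimax rates are known for seriation from noisy matrices (Flammarion et al., 2019; Issartel et al., 2024), where information about each item accumulates with the size of the matrix. For point clouds, Warren et al. (2025) prove consistency of principal-curve seriation when the limiting data distribution lies on the curve. Wu et al. (2026) analyze Laplacian embeddings of noisy closed curves. Lo and Khoo (2024) use third moments to recover piecewise linear curves in model (1). To our knowledge, the regret relative to the best ordering has not been determined in this model.

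### 2.2 Deconvolution, Empirical Bayes and Ranking

Genovese et al. (2012) showed that estimating a manifold in Gaussian noise is logarithmically slow. This alone says little about regret, since empirical Bayes rules often converge much faster than the estimated prior.

The closest regret result we know is due to Kang et al. (2026). They obtain squared-error regret of order $\delta_n^2$ per observation for the hardest *known* $\beta$-Hölder function of a bounded scalar normal mean. In seriation, the function $\gamma^{-1}$ is itself unknown and is tied to the mixing distribution. Kendall's criterion also couples the decisions through transitivity.

We borrow several tools:

- Projecting estimated moments onto a model follows Wu and Yang (2020), and lower bounds by moment matching go back to Lepski et al. (1999).
- Ranking by posterior expected rank appears in Laird and Louis (1989).
- Faster excess-risk rates under a margin condition are well known (Audibert and Tsybakov, 2007; Clémençon et al., 2008; Coey and Hung, 2022). Korba et al. (2017) obtain fast rates for rank aggregation under transitivity and a margin.
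- Our way of realizing prescribed pairwise preferences adapts McGarvey (1953); see also Moon and Moser (1967).

### 2.3 Our Approach: Second-Order Geometry of the Bayes Ordering

The analysis has three new components.

1. **Second-order stability.** Curves that fit the estimable moments are within $O(\delta_n)$ of each other, but their posterior comparisons are within $O(\delta_n^2)$.
2. **Hidden ripples.** A finely rippled curve can be sampled more heavily uphill or more heavily downhill without changing any estimable moment. This choice changes the posterior comparisons by order $\delta_n^2$.
3. **Competing orders.** Cyclic posterior preferences can force a tie between two very different orderings. A hidden ripple breaks the tie, so the Kendall regret is linear in the perturbation. Under a margin condition, the regret is quadratic in it.

## 3 The Moment-Fitting Algorithm

Let $m=\lfloor \log n/(8\log\log n)\rfloor$. For a multi-index $a$, write $\mu_a(\gamma)=\int_0^1\gamma(t)^a\,dt$, and put

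$$\Delta_m(\gamma,\tilde\gamma)=\max_{|a|\le m}|\mu_a(\gamma)-\mu_a(\tilde\gamma)|.$$

### 3.1 Moment Estimation

The Hermite polynomial $\mathrm{He}_a(x)=\mathbb E(x+\mathrm iZ)^a$, with $Z\sim N(0,I_d)$, satisfies $\mathbb E_\gamma\mathrm{He}_a(X_1)=\mu_a(\gamma)$. Compute

$$\widehat\mu_a=\frac1n\sum_{i=1}^n\mathrm{He}_a(X_i),\qquad |a|\le m .$$

### 3.2 Curve Fitting

Fix a finite subset of $\Gamma(M)$ that is an $m^{-m}/3$-net for $\Delta_m$. Let $\widehat\gamma$ be an element of this net minimizing $\max_{|a|\le m}|\mu_a(\widehat\gamma)-\widehat\mu_a|$.

### 3.3 Posterior Comparisons and Final Ordering

Define

$$\eta_\gamma(x,x')=\mathbb E_\gamma[K(\theta_1,\theta_2)\mid X_1=x,X_2=x'],\qquad
T_\gamma(R)=\frac1{n(n-1)}\sum_{i\ne j}R_{ij}\,\eta_\gamma(X_i,X_j).$$

**Lemma 1** (Posterior form). *Every procedure satisfies $\mathbb E_\gamma|\operatorname{cor}(\widehat R)-T_\gamma(\widehat R)|\le Cn^{-1/2}$, with $C$ universal.*

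The algorithm returns an admissible maximizer of $T_{\widehat\gamma}$. In the Spearman problem, it sorts the fitted posterior means of the $\theta_i$. In the pairwise problem, it takes the sign of $\eta_{\widehat\gamma}$. In the Kendall problem, it solves a weighted linear ordering problem.

## 4 Theoretical Analysis

Write $\delta_n=(\log\log n/\log n)^\beta$. All bounds are for sufficiently large $n$, with constants that may depend on $d$, $\beta$ and the class of curves. Some results use one further assumption.

**Assumption 1.** *There is a unit vector $e$, unknown to the procedure, with $\langle e,\gamma'(t)\rangle\ge 1/M$ for all $t$.*

Let $\Gamma^\uparrow(M)$ be the set of curves in $\Gamma(M)$ that satisfy it. For suitable $M$, the assumption covers any smooth regular curve of total curvature less than $\pi$. In particular, it covers the sufficient condition $2L\kappa\le\pi$ on length and curvature given in [STAGE].

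**Theorem 1** (Kendall's $\tau$). *For every $M>1$, the algorithm has Kendall regret $O(\delta_n^2)$ uniformly on $\Gamma(M)$. There is $M_0$ such that, for all $M\ge M_0$,*

$$\mathfrak R_n^{\rm Ken}(\Gamma^\uparrow(M))\asymp\mathfrak R_n^{\rm Ken}(\Gamma(M))\asymp\Big(\frac{\log\log n}{\log n}\Big)^{2\beta}.$$

**Theorem 2** (Spearman's $\rho$ and pairwise decisions). *For every $M>1$,*

$$\mathfrak R_n^{\rm Sp}(\Gamma^\uparrow(M))\asymp\mathfrak R_n^{\rm Pair}(\Gamma^\uparrow(M))\asymp\Big(\frac{\log\log n}{\log n}\Big)^{4\beta},$$

*and the algorithm attains these rates. In all three problems, $\mathfrak R_n(\mathcal G)\gtrsim\delta_n^4$ whenever $\mathcal G$ contains a $C^\beta$-neighborhood of the unit segment $t\mapsto te_2$.*

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C contains the deferred proofs.

### 4.1 Interpretation of the Results

**The limit is attainable, but slowly.** The regret tends to zero at every fixed noise level, even when the noise exceeds the radius of curvature. However, no method, including STAGE, approaches the limit at a uniform polynomial rate in Gaussian noise. This remains true on nearly straight curves.

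**Transitivity changes the rate.** The Kendall and pairwise problems have the same data and the same criterion. Requiring both the procedure and the oracle to return an ordering changes the regret on $\Gamma^\uparrow(M_0)$ from $\delta_n^4$ to $\delta_n^2$. Spearman's criterion escapes this effect because its optimal pairwise decisions are automatically transitive.

**Knowing the manifold does not improve the rates.** Each lower bound uses two curves with the same image and orientation. They differ only in the density of points along that image.

## 5 Discussion and Limitations

**Geometry of the hard curves.** The curves behind the $\delta_n^2$ lower bound zigzag within noise distance of themselves. In a small neighborhood of a segment, we show only that the Kendall regret lies between $\delta_n^4$ and $\delta_n^2$. The lower bounds also use the freedom in the sampling density, so they do not cover sampling known to be uniform in arc length.

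**The algorithm.** It uses the noise level, $\beta$ and $M$. It establishes the statistical rates, and we make no claim of computational efficiency. The dimension is fixed throughout.

## 6 Conclusion

The information limit of trajectory seriation can be reached without knowing the curve. The cost is quadratic in the scale $\delta_n$ for Kendall's $\tau$ and, on curves with an increasing direction, quartic for Spearman's $\rho$. The two standard measures of rank agreement therefore have different minimax rates on the same class of curves.

## A Detailed Proof of the Upper Bounds

**Preliminary results.** Let $\varphi$ be the $N(0,I_d)$ density, and let $P_\gamma$ and $p_\gamma$ be the law and density of $X_1$. Let $\mathbb B$ be a fixed closed ball about the origin, of radius at least one, that contains the curves under consideration. Put $A=\lceil\beta\rceil+2$. For a smooth function $H(z,z')$, let $\|H\|_A$ be the maximum on $\mathbb B\times\mathbb B$ of the absolute values of its derivatives of order at most $A$. Define

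$$U_\gamma(H)=\int_0^1\!\!\int_0^1K(t,t')\,H(\gamma(t),\gamma(t'))\,dt\,dt'.$$

**Proposition 1** (Second-order stability). *Let $m$ be large, and let $\gamma,\tilde\gamma\in\Gamma(M)$ satisfy $\Delta_m(\gamma,\tilde\gamma)\le m^{-m}$. After reversing $\tilde\gamma$ if necessary,*

$$\|\tilde\gamma-\gamma\|_{L^2}\lesssim m^{-\beta},\qquad |U_{\tilde\gamma}(H)-U_\gamma(H)|\lesssim m^{-2\beta}\|H\|_A$$

*for every smooth $H$. This holds for both kernels of Section 1 and for $K\equiv1$.*

**Lemma 2** (Slope of the posterior comparison). *The function $\eta_\gamma$ is bounded and Lipschitz, uniformly over curves in $\mathbb B$. Under Assumption 1,*

$$\langle e,\nabla_{x'}\eta_\gamma(x,x')\rangle\ge c\exp\{-C(\|x\|+\|x'\|)\}.$$

*Proof.* Given the observations, $\theta_1$ and $\theta_2$ are independent. The density of $\theta_2$ is proportional to $\exp(\langle x',\gamma(t)\rangle-\|\gamma(t)\|^2/2)$. Hence $\nabla_{x'}\eta_\gamma$ is the posterior covariance of $K(\theta_1,\theta_2)$ and $\gamma(\theta_2)$, which is bounded. The same holds for $\nabla_x$.

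With $\theta_2'$ an independent posterior copy of $\theta_2$, the derivative in direction $e$ equals

$$\tfrac12\,\mathbb E\big[(K(\theta_1,\theta_2)-K(\theta_1,\theta_2'))\,\langle e,\gamma(\theta_2)-\gamma(\theta_2')\rangle\big].$$

The integrand is at least $M^{-1}|K(\theta_1,\theta_2)-K(\theta_1,\theta_2')|\,|\theta_2-\theta_2'|$, which has positive Lebesgue integral on $[0,1]^3$. The joint posterior density is at least $c\exp\{-C(\|x\|+\|x'\|)\}$. $\square$

**Main argument.** Jensen's inequality gives $\mathbb E\,\mathrm{He}_a(X_1)^2\le\mathbb E(\|X_1\|^2+\|Z\|^2)^{|a|}\le(Cm)^m$ for $|a|\le m$. By Chebyshev's inequality and a union bound,

$$\mathbb P\Big(\max_{|a|\le m}|\widehat\mu_a-\mu_a(\gamma)|>\tfrac13m^{-m}\Big)\le \frac{m^{4m}}n\le n^{-1/2}.$$

Outside this event, $\Delta_m(\widehat\gamma,\gamma)\le m^{-m}$. Reversing $\widehat\gamma$ negates $\eta_{\widehat\gamma}$ and the maximizers of $T_{\widehat\gamma}$, which leaves $|T_\gamma(\widehat R)|$ unchanged. We may therefore use the orientation given by Proposition 1.

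Apply the proposition to $H(z,z')=\varphi(x-z)\varphi(x'-z')$. With the kernel of the problem, $U_\gamma(H)=\eta_\gamma(x,x')p_\gamma(x)p_\gamma(x')$. With $K\equiv1$, it equals $p_\gamma(x)p_\gamma(x')$. Moreover,

$$\|H\|_A\lesssim\varphi(x)\varphi(x')e^{C(\|x\|+\|x'\|)},\qquad p_\gamma(x)\gtrsim\varphi(x)e^{-C\|x\|}.$$

Taking the ratio and using $|\eta_{\widehat\gamma}|\le3$, we obtain, for all $x,x'$,

$$|\eta_{\widehat\gamma}-\eta_\gamma|(x,x')\le\mathcal E(x,x'):=C\delta_n^2\,e^{C(\|x\|+\|x'\|)}. \tag{2}$$

Since $\widehat R$ maximizes $T_{\widehat\gamma}$,

$$\max_RT_\gamma(R)-T_\gamma(\widehat R)\le\frac2{n(n-1)}\sum_{i\ne j}\mathcal E(X_i,X_j).$$

The envelope $\mathcal E$ is deterministic, so the right side has expectation $O(\delta_n^2)$. Lemma 1 gives $\mathrm{Opt}_n(\gamma)\le\mathbb E\max_RT_\gamma(R)+Cn^{-1/2}$. Applying the lemma to $\widehat R$ as well proves the upper bound in Theorem 1.

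In the Spearman and pairwise problems, $\widehat R_{ij}\eta_{\widehat\gamma}(X_i,X_j)\ge0$ for every pair. By (2), a pair can disagree with the sign of $\eta_\gamma$ only where $|\eta_\gamma|\le\mathcal E$. The regret is therefore at most

$$2\iint\mathcal E\,\mathbf 1\{|\eta_\gamma|\le\mathcal E\}\,dP_\gamma\,dP_\gamma+Cn^{-1/2}. \tag{3}$$

Suppose Assumption 1 holds, and consider the ball of radius $j+1$ in $\mathbb R^{2d}$. By Lemma 2, each line parallel to $(0,e)$ meets $\{|\eta_\gamma|\le\mathcal E\}$ inside this ball in length at most $C\delta_n^2e^{Cj}$. By Fubini's theorem, the volume of that set in the ball obeys a bound of the same form. On the shell $j\le\|(x,x')\|<j+1$, the density is at most $Ce^{Cj-j^2/2}$. Thus (3) is $\lesssim\delta_n^4\sum_{j\ge0}e^{Cj-j^2/2}\lesssim\delta_n^4$, which proves the upper bounds in Theorem 2. $\square$

## B Detailed Proof of the Lower Bounds

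**Preliminary results.** We first pass to population rules. In the pairwise problem, a *rule* is any measurable antisymmetric $r:\mathbb R^d\times\mathbb R^d\to[-1,1]$. In the other two problems, a rule has the form

$$r(x,x')=\mathbb E\operatorname{sgn}(S_{x'}-S_x),$$

where the real scores are drawn independently from a Markov kernel, and ties have probability zero for almost every $(x,x')$. Both classes are closed under negation and under rotations of $\mathbb R^d$.

Put $H_r(z,z')=\mathbb E\,r(z+Z,z'+Z')$ for independent standard Gaussian vectors $Z,Z'$. From now on, subscripts on $x,z,Z$ denote coordinates. The function $H_r$ is antisymmetric, and its derivatives of each order are bounded uniformly in $r$. Write

$$U_\gamma(r)=U_\gamma(H_r)=\iint r\,\eta_\gamma\,dP_\gamma\,dP_\gamma,\qquad V(\gamma)=\sup_rU_\gamma(r).$$

For all bounded measurable $\gamma,\tilde\gamma$,

$$\sup_r|U_\gamma(r)-U_{\tilde\gamma}(r)|\le C\|\gamma-\tilde\gamma\|_{L^1}. \tag{4}$$

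Given two curves $\gamma_\pm$, we abbreviate the subscript $\gamma_\pm$ to $\pm$.

**Lemma 3** (Two-point bound). *If $\gamma_\pm\in\mathcal G$ lie in $\mathbb B$ and $\|p_+-p_-\|_{L^1}\le n^{-2}$, then*

$$2\mathfrak R_n(\mathcal G)\ge V(\gamma_+)+V(\gamma_-)-\sup_r\big(|U_+(r)|+|U_-(r)|\big)-Cn^{-1/(d+1)}.$$

*Proof.* An oracle can implement a rule by drawing scores, or by drawing signs with the prescribed means in the pairwise problem. Lemma 1 then gives $\mathrm{Opt}_n(\gamma)\ge V(\gamma)-Cn^{-1/2}$. The two laws of the sample are within $1/n$ in total variation, so every procedure satisfies

$$\mathbb E_+|\operatorname{cor}(\widehat R)|+\mathbb E_-|\operatorname{cor}(\widehat R)|\le\mathbb E_+\big[|T_+(\widehat R)|+|T_-(\widehat R)|\big]+Cn^{-1/2}.$$

Fix the sample and an admissible $R$. Let $W$ be the 1-Wasserstein distance between $P_+$ and the empirical measure. Couple $Y\sim P_+$ with a uniform index $I$ so that $\mathbb E\|Y-X_I\|=W$, and let $(Y',I')$ be an independent copy. Then

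$$r(x,x')=\mathbb E[R_{II'}\mid Y=x,Y'=x']$$

is a rule. Indeed, for an ordering we may take as score the position of $I$ plus a uniform variable on $(0,1)$. Because $\eta_\pm$ are bounded and Lipschitz, $|T_\pm(R)-U_\pm(r)|\le C(W+1/n)$ for both signs.

Finally, $\mathbb E W\le Cn^{-1/(d+1)}$ for laws on $\mathbb R^d$ with uniformly bounded third moments, by Theorem 1 of Fournier and Guillin (2015). $\square$

Let $J=[1/3,2/3]$. A *base curve* is a curve $\gamma_0(t)=g(t)e_1+\nu te_2$, where $0<\nu\le1$, $g\in C^\infty$, and $g=0$ on $J$.

**Lemma 4** (Hidden ripples). *Fix a base curve and $\epsilon_0\in(0,1]$. For large $n$, there are $\epsilon\asymp\delta_n$ and two curves $\gamma_\pm$ with a common image. They equal $\gamma_0$ off $J$, do not depend on $g$ on $J$, and have the following properties.*

1. *$\|\gamma_\pm-\gamma_0\|_{C^\beta}\le C\epsilon_0$ with $C$ independent of $\epsilon_0$. Also $\|\gamma_\pm-\gamma_0\|_\infty\lesssim\epsilon$ and $\langle e_2,\gamma_\pm'\rangle\ge\nu/2$.*
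2. *$\|p_+-p_-\|_{L^1}\le n^{-2}$.*
3. *For smooth antisymmetric $H$,*
$$U_+(H)-U_-(H)=\epsilon^2\big(D(H)+o(1)\|H\|_A\big),\qquad D(H)=\int\partial_{z_1'}H(\gamma_0(u),\gamma_0(u'))\,\Lambda(du,du').$$

*Here $\Lambda$ is a nonzero finite positive measure depending only on $\beta$ and $K$. For the sign kernel, it is supported on the diagonal of $J\times J$. All estimates are uniform over $g$ bounded in $C^A$.*

**Lemma 5** (Competing orders). *In the Kendall problem, put $w(r)=\partial_{z_1'}H_r(0,0)$. There is $\alpha_0>0$ such that, for every sufficiently small $\nu$, there are base curves $\gamma_0^\lambda$, $\lambda\in[0,1]$, with parameter $\nu$ and the following properties. The family is bounded in $C^A$ and continuous in $L^1$. Every rule with*

$$U_{\gamma_0^\lambda}(r)\ge V(\gamma_0^\lambda)-\alpha_0$$

*has $|w(r)|\ge1/5$, with $w(r)>0$ if $\lambda=1$ and $w(r)<0$ if $\lambda=0$.*

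**Main argument.** For the curves of Lemma 4, put $\bar U=(U_++U_-)/2$ and $\bar V=\sup_r\bar U(r)$. By (4), $U_\pm\to U_{\gamma_0}$ uniformly over rules.

The rule $r_0(x,x')=\operatorname{sgn}(x_2'-x_2)$ has $H_{r_0}(z,z')=\Psi(z_2'-z_2)$, where $\Psi$ is odd and $\Psi'>0$. Its value at a base curve is positive and does not depend on $g$. Thus $\bar V$ is bounded away from zero, while $\sup_r|U_+(r)-U_-(r)|\to0$. Since $|a|+|b|=\max(|a+b|,|a-b|)$, Lemma 3 gives

$$2\mathfrak R_n(\mathcal G)\ge V(\gamma_+)+V(\gamma_-)-2\bar V-Cn^{-1/(d+1)} \tag{5}$$

for large $n$, whenever $\gamma_\pm\in\mathcal G$.

*Lower bound in Theorem 2.* Take $\gamma_0(t)=te_2$, and take $\epsilon_0$ small enough that $\gamma_\pm\in\mathcal G$. This includes the case $\mathcal G=\Gamma^\uparrow(M)$ for every $M>1$. Choose rules $r_n$ with $\bar U(r_n)\ge\bar V-\epsilon^5$.

The function $\eta_{\gamma_0}$ is antisymmetric, depends only on $(x_2,x_2')$, and increases strictly in $x_2'$ by Lemma 2. It therefore has the sign of $r_0$, and

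$$\iint|\eta_{\gamma_0}|\,|r_0-r_n|\,dP_{\gamma_0}dP_{\gamma_0}=U_{\gamma_0}(r_0)-U_{\gamma_0}(r_n)\to0 .$$

Hence $r_n\to r_0$ in measure. By dominated convergence, $H_{r_n}\to H_{r_0}$ locally uniformly, together with all derivatives.

Let $O_s$ be the rotation of the $(e_1,e_2)$-plane with $(O_sz)_2=z_2\cos s+z_1\sin s$. The function $H_n^s(z,z')=H_{r_n}(O_sz,O_sz')$ corresponds to a rotated rule. As $n\to\infty$ and $s\to0$,

$$\frac{H_n^s-H_n^{-s}}{2s}\to\dot H,\qquad \dot H(z,z')=(z_1'-z_1)\Psi'(z_2'-z_2),$$

in the norm $\|\cdot\|_A$. We have $D(\dot H)>0$ because $\partial_{z_1'}\dot H=\Psi'>0$. Also $|H_n^s+H_n^{-s}-2H_{r_n}|\le Cs^2$ on $\mathbb B\times\mathbb B$. For small $s>0$ and large $n$, Lemma 4 yields

$$\begin{aligned}
V(\gamma_+)+V(\gamma_-)&\ge U_+(H_n^s)+U_-(H_n^{-s})\\
&=\bar U(H_n^s+H_n^{-s})+\tfrac12(U_+-U_-)(H_n^s-H_n^{-s})\\
&\ge2\bar V-2\epsilon^5-Cs^2+cs\epsilon^2 .
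\end{aligned}$$

Take $s=c\epsilon^2/(2C)$. Then (5) gives $\mathfrak R_n(\mathcal G)\gtrsim\epsilon^4\asymp\delta_n^4$ in all three problems.

*Lower bound in Theorem 1.* Take the family of Lemma 5. Choose $\nu$ so small that

$$|\partial_{z_1'}H_r(\nu ue_2,\nu ue_2)-w(r)|\le1/10\qquad\text{for all rules }r\text{ and all }u\in J.$$

Since $\Lambda$ lives on the diagonal of $J\times J$, there is $c>0$ with

$$\pm w(r)\ge1/5\quad\Longrightarrow\quad\pm D(H_r)\ge c. \tag{6}$$

Apply Lemma 4 with $\epsilon_0=1$ to each $\gamma_0^\lambda$. All the resulting curves $\gamma_\pm^\lambda$ lie in one class $\Gamma^\uparrow(M_0)$. Define

$$V_\lambda^\pm=\sup\{\bar U_\lambda(r):\pm w(r)\ge1/5\}.$$

By (4), these are continuous in $\lambda$, and $\bar U_\lambda\to U_{\gamma_0^\lambda}$ uniformly in $\lambda$ and $r$. For large $n$, Lemma 5 therefore gives

$$\max(V_\lambda^+,V_\lambda^-)=\bar V_\lambda,\qquad V_1^+=\bar V_1,\qquad V_0^-=\bar V_0 .$$

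By the intermediate value theorem, some $\lambda=\lambda_n$ has $V_\lambda^+=V_\lambda^-=\bar V_\lambda$. At this $\lambda$, choose rules $r_\pm$ with $\pm w(r_\pm)\ge1/5$ and $\bar U_\lambda(r_\pm)\ge\bar V_\lambda-\epsilon^3$. Lemma 4 and (6) give

$$V(\gamma_\pm^\lambda)\ge\bar U_\lambda(r_\pm)\pm\tfrac12\epsilon^2D(H_{r_\pm})-o(\epsilon^2)\ge\bar V_\lambda+\tfrac c4\epsilon^2 .$$

By (5), $\mathfrak R_n^{\rm Ken}(\Gamma^\uparrow(M_0))\gtrsim\delta_n^2$. The bound passes to all larger classes. $\square$

## C Remaining Proofs

We use Jackson's theorem: a $C^s$ function on an interval, or on the circle, can be uniformly approximated within $Ck^{-s}$ times its $C^s$ norm by algebraic, respectively trigonometric, polynomials of degree $k$. On the circle, de la Vallée Poussin means attain this order. They also commute with differentiation and have uniformly bounded operator norm on continuous functions (DeVore and Lorentz, 1993).

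### C.1 Proof of Lemma 1

Condition on the data and on the randomness of the procedure. The $\theta_i$ remain independent. The average of $\widehat R_{ij}K(\theta_i,\theta_j)$ over $i\ne j$ has conditional mean $T_\gamma(\widehat R)$, and it changes by $O(1/n)$ when one $\theta_i$ changes. By the Efron–Stein inequality, its conditional variance is $O(1/n)$.

For the sign kernel, this average is $\tau(\widehat R)$. For the Spearman kernel, it differs from $\rho(\widehat R)$ by at most $\frac6n\sum_i|\theta_i-\mathrm{rk}_i/(n+1)|$. The expectation of this bound is $O(n^{-1/2})$, since the $k$th uniform order statistic has mean $k/(n+1)$ and variance at most $1/n$. $\square$

### C.2 Proof of Proposition 1

*Step 1: qualitative closeness.* The class $\Gamma(M)$ is compact in $C^1$. Suppose two of its curves have all moments equal. Then they push the uniform law to the same measure. Hence $\tilde\gamma^{-1}\circ\gamma$ is a measure-preserving homeomorphism of $[0,1]$, which must be the identity or the reversal.

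By compactness, there are $\omega_m\to0$ such that the hypothesis of the proposition implies, after a possible reversal,

$$h:=\tilde\gamma-\gamma\quad\text{satisfies}\quad\|h\|_{C^1}\le\omega_m .$$

*Step 2: a polynomial that increases along the curve.* Near any $t_0$, the map $t\mapsto\langle\gamma'(t_0),\gamma(t)\rangle$ has a $C^1$ inverse. Thus $\gamma^{-1}$ is locally the restriction of a $C^1$ function on $\mathbb R^d$, and a partition of unity gives a global extension. Approximating twice this extension in $C^1(\mathbb B)$ yields a polynomial $\xi$ with $(\xi\circ\gamma)'>1$.

This inequality is an open condition on $\gamma$ in $C^1$, so finitely many polynomials serve all of $\Gamma(M)$. All constants below are therefore uniform. Put $y=\xi\circ\gamma$, and choose $L$ with $\xi(\mathbb B)\subset[-L,L]$. The inverse $y^{-1}$ has bounded $C^\beta$ norm, and the interval $y([0,1])$ has length at least one.

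*Step 3: testing $h$ against a vector field.* We claim that every $v\in C^\beta([0,1];\mathbb R^d)$ satisfies

$$\Big|\int_0^1\langle v,h\rangle\Big|\le C\|v\|_{C^1}\|h\|_{L^2}^2+C\|v\|_{C^\beta}\big(m^{-\beta}\|h\|_{L^2}+m^{-2\beta}\big). \tag{7}$$

Let $k=\lfloor m/(2\deg\xi)\rfloor$. Any $C^\beta$ function $f$ on $y([0,1])$ has a polynomial approximant $f_k$ of degree at most $k$ with

$$\sup_{y([0,1])}|f-f_k|\le Ck^{-\beta}\|f\|_{C^\beta},\qquad\|f_k\|_{C^1[-L,L]}\le C\|f\|_{C^1}.$$

To construct it, extend $f$ to $\mathbb R$ by higher-order reflection and a cutoff. This operation is bounded in both $C^1$ and $C^\beta$. Then take a de la Vallée Poussin mean of the even function $f(2L\cos\phi)$. The derivative bound transfers back because $|\sin\phi|\ge\sqrt3/2$ when $|2L\cos\phi|\le L$.

Let $F$ and $G$ be these approximants of $\gamma\circ y^{-1}$ and $v\circ y^{-1}$. Define

$$\Pi(z)=\int_0^{\xi(z)}\langle F'(s),G(s)\rangle\,ds+\big\langle z-F(\xi(z)),\,G(\xi(z))\big\rangle .$$

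This is a polynomial of degree at most $m$, and

$$\nabla\Pi(z)=G(\xi(z))+\big\langle z-F(\xi(z)),\,G'(\xi(z))\big\rangle\nabla\xi(z).$$

For $z\in\mathbb B$ and $t\in[0,1]$, we have $\|z-F(\xi(z))\|\le C\|z-\gamma(t)\|+Cm^{-\beta}$. Consequently,

$$\|\nabla\Pi(z)-v(t)\|\le C\|v\|_{C^1}\|z-\gamma(t)\|+Cm^{-\beta}\|v\|_{C^\beta}.$$

Integrate along the segment from $\gamma(t)$ to $\tilde\gamma(t)$, and then over $t$:

$$\Big|\int_0^1\big(\Pi(\tilde\gamma)-\Pi(\gamma)-\langle v,h\rangle\big)\Big|\le C\|v\|_{C^1}\|h\|_{L^2}^2+Cm^{-\beta}\|v\|_{C^\beta}\|h\|_{L^2}.$$

Also $\sup_{\mathbb B}|\Pi|\le C\|v\|_{C^1}$. Expansion in products of Chebyshev polynomials on a cube inside $\mathbb B$ shows that the monomial coefficients of $\Pi$ have absolute sum at most $C^m\|v\|_{C^1}$. The moment hypothesis gives

$$\Big|\int_0^1\big(\Pi(\tilde\gamma)-\Pi(\gamma)\big)\Big|\le C^mm^{-m}\|v\|_{C^1}\lesssim m^{-2\beta}\|v\|_{C^\beta}.$$

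This proves (7).

*Step 4: conclusion.* Take $v=h$ in (7). Since $\|h\|_{C^1}\le\omega_m\to0$, the first term on the right can be absorbed into the left side. As $\|h\|_{C^\beta}\le2M$, we obtain $\|h\|_{L^2}\lesssim m^{-\beta}$. Substituting this back into (7) gives, for every $v$,

$$\Big|\int_0^1\langle v,h\rangle\Big|\lesssim m^{-2\beta}\|v\|_{C^\beta}. \tag{8}$$

Taylor's formula gives $U_{\tilde\gamma}(H)-U_\gamma(H)=\int\langle v,h\rangle+O(\|H\|_A\|h\|_{L^2}^2)$, where

$$v(t)=\int_0^1\big[K(t,s)\nabla_zH(\gamma(t),\gamma(s))+K(s,t)\nabla_{z'}H(\gamma(s),\gamma(t))\big]ds .$$

For the two smooth kernels, $\|v\|_{C^\beta}\lesssim\|H\|_A$ is immediate. For the sign kernel, $v$ is a combination of integrals $\int_0^1f(t,s)\,ds$ and $\int_0^tf(t,s)\,ds=t\int_0^1f(t,ts)\,ds$, with $\|f\|_{C^\beta}\lesssim\|H\|_A$. The same bound follows, and (8) completes the proof. $\square$

### C.3 Proof of Lemma 4

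*Construction.* Set

$$m_1=\lceil5\log n/\log\log n\rceil,\qquad b=2\lceil\beta\rceil+2,\qquad N=b(m_1+2),\qquad\epsilon=\epsilon_0N^{-\beta}.$$

Note that $\epsilon N\to0$. Parameterize $J$ by $u=\frac12-\frac16\cos\phi$ with $0\le\phi\le\pi$. On $J$, define

$$f(u)=\epsilon\sin^b\!\phi\,\cos N\phi,\qquad q'(u)=-\epsilon N\sin^b\!\phi\,\sin N\phi,\qquad q(1/3)=0 .$$

For integers $i,j\ge0$, these functions satisfy

$$\int_Ju^if(u)^jq'(u)\,du=0\qquad\text{whenever }i+b(j+1)+1<N. \tag{9}$$

Indeed, the integral is a multiple of

$$\int_0^\pi\big[u^i\sin^{b(j+1)+1}\!\phi\big]\big[\cos^j\!N\phi\,\sin N\phi\big]d\phi .$$

Since $b$ is even, the integrand is even in $\phi$, so we may integrate over a full period. The first bracket is a trigonometric polynomial of degree less than $N$. The second is a combination of $\sin lN\phi$ with $l\ge1$. This proves (9).

In particular, $q(2/3)=0$. Extend $f$ and $q$ by zero. Integration by parts gives, on $J$,

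$$q(u)=\frac\epsilon6\sin^{b+1}\!\phi\,\cos N\phi+O(\epsilon/N). \tag{10}$$

For large $n$, the maps $u\mapsto u\pm q(u)$ are increasing diffeomorphisms of $[0,1]$ that fix every point outside $J$. Define

$$\zeta(u)=\gamma_0(u)+f(u)e_1,\qquad\gamma_\pm(u\pm q(u))=\zeta(u).$$

Under $\gamma_\pm$, the noiseless point is $\zeta(u)$, where $u$ has density $1\pm q'$.

*Property 1.* Each application of $d/du=(6/\sin\phi)\,d/d\phi$ costs at most two powers of $\sin\phi$ and a factor $CN$. Thus $f$ and $q$ have $\lceil\beta\rceil$ continuous derivatives on $[0,1]$, with

$$\|f^{(j)}\|_\infty+\|q^{(j)}\|_\infty\le C\epsilon N^j,\qquad 0\le j\le\lceil\beta\rceil.$$

Interpolation bounds their $C^\beta$ norms by $C\epsilon_0$. The property follows from

$$\gamma_\pm-\gamma_0=(fe_1\mp\nu qe_2)\circ(\mathrm{id}\pm q)^{-1}$$

and $\|q'\|_\infty\to0$.

*Property 2.* On $J$ we have $\zeta(u)=f(u)e_1+\nu ue_2$. By (9), the two noiseless laws have equal moments through degree $m_1$. Let $\mu$ be their difference. Cauchy–Schwarz and a Gaussian integration give

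$$\|p_+-p_-\|_{L^1}^2\le\int\frac{(p_+-p_-)^2}\varphi=\iint e^{\langle z,z'\rangle}d\mu(z)\,d\mu(z')\le4\sum_{j>m_1}\frac{C^j}{j!}=n^{-5+o(1)}.$$

*Property 3.* Normalize $\|H\|_A=1$ and write $H^\sharp(u,u')=\partial_{z_1'}H(\gamma_0(u),\gamma_0(u'))$. We need two estimates.

First, uniformly over functions $k(u,z)$ bounded in $C^A$,

$$\int q'(u)\,k(u,\zeta(u))\,du=o(\epsilon^2). \tag{11}$$

To see this, expand to first order in $f$. The remainder is $O(\epsilon^3N)$. By (9), both $q'$ and $q'f$ annihilate polynomials of degree at most $N/2$. Jackson's theorem therefore bounds the two main terms by $C\epsilon N^{1-A}$ and $C\epsilon^2N^{2-A}$. All three terms are $o(\epsilon^2)$.

Second, put $\chi=\sin^{2b+1}\phi$ on $J$. By (10), $qf=\frac{\epsilon^2}{12}\chi\,(1+\cos2N\phi)+O(\epsilon^2/N)$. Hence, uniformly over $k$ bounded in $C^1$,

$$\int qfk=\frac{\epsilon^2}{12}\int_J\chi k+o(\epsilon^2). \tag{12}$$

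For the sign kernel, antisymmetry gives

$$U_+(H)-U_-(H)=4\iint\operatorname{sgn}(u'-u)\,q'(u)\,H(\zeta(u),\zeta(u'))\,du\,du'.$$

Insert the expansion

$$H(\zeta(u),\zeta(u'))=H(\zeta(u),\gamma_0(u'))+f(u')H^\sharp(u,u')+O(\epsilon^2). \tag{13}$$

The first term contributes $o(\epsilon^2)$, by (11) with $k(u,z)=\int\operatorname{sgn}(u'-u)H(z,\gamma_0(u'))\,du'$. The remainder contributes $O(\epsilon^3N)$. For the middle term, integrate by parts:

$$\int\operatorname{sgn}(u'-u)\,q'(u)H^\sharp(u,u')\,du=2q(u')H^\sharp(u',u')-\int\operatorname{sgn}(u'-u)\,q(u)\,\partial_uH^\sharp(u,u')\,du .$$

By (10), $\int_0^uq=O(\epsilon/N)$ uniformly in $u$. A second integration by parts shows that the last integral is $O(\epsilon/N)$. Now (12) gives

$$U_+(H)-U_-(H)=\tfrac23\epsilon^2\int_J\chi(u)H^\sharp(u,u)\,du+o(\epsilon^2).$$

For the Spearman kernel, antisymmetry gives

$$U_\pm(H)=6\iint(u'\pm q(u'))(1\pm q'(u))(1\pm q'(u'))\,H(\zeta(u),\zeta(u'))\,du\,du'.$$

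The difference of these two quantities is

$$12\iint\big[q(u')+u'q'(u)+u'q'(u')+q(u')q'(u')q'(u)\big]H(\zeta(u),\zeta(u'))\,du\,du'.$$

The last three terms are $o(\epsilon^2)$, by (11) applied in one variable with the other fixed. In the first term, use (13). The contribution of $H(\zeta(u),\gamma_0(u'))$ is $o(\epsilon^2)$, by integration by parts in $u'$ followed by (11). The remainder contributes $O(\epsilon^3)$. By (12),

$$U_+(H)-U_-(H)=\epsilon^2\int_J\int_0^1\chi(u')H^\sharp(u,u')\,du\,du'+o(\epsilon^2).$$

Both expansions have the stated form. $\square$

### C.4 Proof of Lemma 5

*Step 1: four slabs.* For $L>0$, let $Q_1,\dots,Q_4$ be the law $N(0,I_d)$ conditioned on the first coordinate lying in

$$(-L,0),\qquad(-\infty,-L),\qquad(0,L),\qquad(L,\infty),$$

respectively. Given a rule, let $S_1,\dots,S_4$ be the scores of independent draws from these laws. Put

$$p_{ij}=\mathbb P(S_i<S_j)=\tfrac12+\tfrac12\iint r\,dQ_i\,dQ_j .$$

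We can fix $L$ and $\iota\in(0,1/10)$ so that

$$p_{13}\ge1-9\iota\ \Rightarrow\ w(r)\ge\tfrac15,\qquad p_{31}\ge1-9\iota\ \Rightarrow\ w(r)\le-\tfrac15. \tag{14}$$

Indeed, $w(r)=\mathbb E[Z_1'r(Z,Z')]=\frac12\mathbb E[(Z_1'-Z_1)r(Z,Z')]$. Suppose $p_{13}\ge1-9\iota$. By Cauchy–Schwarz, the event $Z_1Z_1'<0$ contributes to the last expression at least

$$(2\pi)^{-1/2}-C\big(\iota+\mathbb P(|Z_1|>L)\big)^{1/2}.$$

Its complement contributes at most $\pi^{-1/2}-(2\pi)^{-1/2}$ in absolute value. Since $2(2\pi)^{-1/2}-\pi^{-1/2}>0.23$, the first implication holds for large $L$ and small $\iota$. The second follows by negating $r$.

*Step 2: a cyclic objective.* Define

$$\Phi_\lambda(r)=\lambda p_{23}+(1-\lambda)p_{41}-\iota^{-2}(p_{21}+p_{43}).$$

Ordering the slabs as $1,2,3,4$ or as $3,4,1,2$ shows that $\sup_r\Phi_\lambda(r)\ge\lambda^*:=\max(\lambda,1-\lambda)$.

Suppose $\Phi_\lambda(r)\ge\lambda^*-3\iota$. This number is positive, so $p_{21}+p_{43}\le\iota^2$. The events $\{S_2<S_3\}$ and $\{S_4<S_1\}$ are independent. If both occur, then $S_1<S_2$ and $S_3<S_4$ cannot both occur. Hence

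$$p_{23}\,p_{41}\le p_{21}+p_{43}\le\iota^2 ,$$

and one of the following cases holds.

- If $p_{41}\le\iota$, then $\lambda p_{23}\ge\lambda^*-4\iota>0$. Thus $\lambda>0$ and $p_{23}\ge1-8\iota$. It follows that $p_{13}\ge p_{23}-p_{21}\ge1-9\iota$, so $w(r)\ge1/5$ by (14).
- If $p_{23}\le\iota$, the same reasoning gives $\lambda<1$ and $p_{31}\ge p_{41}-p_{43}\ge1-9\iota$, so $w(r)\le-1/5$.

Thus every rule within $3\iota$ of maximizing $\Phi_\lambda$ has the properties required by the lemma. It remains to realize $\Phi_\lambda$, approximately and up to an increasing affine map, as the Kendall objective of a curve.

*Step 3: reduction to finitely many points.* Wiener's theorem (1932) states that the translates of an $L^1(\mathbb R)$ function with nowhere vanishing Fourier transform span a dense subspace of $L^1(\mathbb R)$. Each $Q_i$ can therefore be approximated in total variation by finite signed combinations of laws $N(ye_1,I_d)$.

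Put $c_*=\frac12-\iota^{-2}$, so that $\Phi_\lambda-c_*$ is linear in $r$. Approximate $\Phi_0$ and $\Phi_1$ separately, and interpolate linearly in $\lambda$. We obtain reals $y_l,y_l'$ and affine functions $c_l(\lambda)$, for $1\le l\le k$, such that

$$\sup_{r,\lambda}\Big|\Phi_\lambda(r)-c_*-\sum_{l=1}^kc_l(\lambda)H_r(y_le_1,y_l'e_1)\Big|\le\iota/2 . \tag{15}$$

Each $c_l(\lambda)$ is a constant multiple of $\lambda$ or of $1-\lambda$. By antisymmetry, exchanging $y_l$ and $y_l'$ when necessary makes $c_l\ge0$.

*Step 4: a palindromic curve.* Put $\ell_l=\frac12\sqrt{\alpha c_l(\lambda)}$, where $\alpha>0$ is so small that $2\sum_l\ell_l\le1/4$ for all $\lambda$. Let block $l$ be an interval of length $2\ell_l$ carrying the value $y_l$ on its first half and $y_l'$ on its second half.

Define a step function $g_\lambda$ on $[0,1]$ by placing blocks $1,\dots,k$ at the start, blocks $k,\dots,1$ at the end, and the value zero in between. The two copies of a block have the same internal order.

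In $U_{g_\lambda e_1}(r)$, the contribution of two distinct intervals depends only on which comes first and on the distribution of values in each. By antisymmetry, it cancels against the contribution of the mirror-image pair, and a pair that is its own mirror image contributes zero. Pairs within the central interval also contribute zero. Pairs within either copy of block $l$ contribute $2\ell_l^2H_r(y_le_1,y_l'e_1)$. Therefore

$$U_{g_\lambda e_1}(r)=\alpha\sum_{l=1}^kc_l(\lambda)H_r(y_le_1,y_l'e_1). \tag{16}$$

Extend $g_\lambda$ by zero and convolve it with a smooth probability density supported in $[-\nu,\nu]$, where $\nu<1/12$. Call the result $\tilde g_\lambda$. It vanishes on $J$, so

$$\gamma_0^\lambda(t)=\tilde g_\lambda(t)e_1+\nu te_2$$

is a base curve. For fixed $\nu$, this family is bounded in $C^A$ and continuous in $L^1$.

The functions $g_\lambda$ have uniformly bounded variation, so $\|\gamma_0^\lambda-g_\lambda e_1\|_{L^1}\le C\nu$. For small $\nu$, (4), (15) and (16) give

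$$\sup_{r,\lambda}\big|\alpha^{-1}U_{\gamma_0^\lambda}(r)+c_*-\Phi_\lambda(r)\big|\le\iota .$$

A rule within $\alpha_0:=\alpha\iota$ of maximizing $U_{\gamma_0^\lambda}$ is thus within $3\iota$ of maximizing $\Phi_\lambda$. Step 2 completes the proof. $\square$
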